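# One-Bit Tracking Algorithms for Distributed Nonconvex Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed nonconvex optimization with compressors whose error is bounded only on the unit ball, such as the 1-bit quantizer. For this class, the best known rate after $T$ rounds is $O(T^{-2/3})$, linear convergence under the Polyak–Łojasiewicz (P–Ł) condition has required the P–Ł constant, and the bounds deteriorate polynomially with the number of agents. We show that none of these losses is necessary. The main tool is a coupled zooming rule: each agent adapts its own quantization scale, but keeps it above a fixed fraction of the weighted scale of its in-neighbors. With one bit per coordinate per round, this rule computes averages in a number of rounds that is worst-case optimal up to an absolute constant, even among algorithms with unlimited messages. The result covers undirected graphs and both balanced and unbalanced directed graphs. We then show that the network can emulate any iteration defined by an average of local Lipschitz maps. This gives the rate $O(1/T)$ for smooth nonconvex costs and linear convergence under the P–Ł condition, without knowledge of the P–Ł constant, the optimality gap, or the initial gradient sizes. The round complexities have no explicit dependence on the number of agents or the dimension, and have the order of the known lower bounds for exact communication.

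## I. Introduction

Gradient tracking methods [2] allow a network to minimize an average of private costs with a fixed step size. Their messages can be compressed without changing the order of convergence, provided that the compression error is small relative to the input [3], [4]. However, a digital link carries finitely many symbols per round, and no map with finitely many outputs has this property. Every such map saturates.

The standard remedy is to quantize the difference between a variable and its replica, divided by a scale that shrinks on a preset schedule. Li, Fu, Xie, and Zhang [5] showed in this way that one bit suffices for exponentially fast averaging. Their exponent is of order $Q^2/\sqrt n$, where $n$ is the number of agents and $Q$ is the ratio of the extreme nonzero Laplacian eigenvalues. The method extends to algorithms whose linear rate is known in advance [6]–[8]. Scales can also be adapted by zooming [9]. Local zooming was used for averaging in [10], with a guarantee that needs more quantization levels as $n$ grows. Event-triggered zooming was used for strongly convex costs in [11].

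For nonconvex costs, Yi et al. [12] and Xu et al. [1] studied three classes of compressors, with relative, globally bounded, and locally bounded error. Only the third contains maps with finitely many outputs. For the first two, [1] proves an $O(1/T)$ rate, and linear convergence with parameters that do not involve the P–Ł constant. For the third, it gives no result without the P–Ł condition, and its parameters depend on the P–Ł constant, the initial optimality gap, and $n$. Unbalanced graphs are left open. Recently, Wang et al. [13] obtained $O(T^{-1/2})$ for the third class on undirected graphs, and $O(T^{-2/3})$ after one uncompressed round.

With exact communication, the optimal dependence on the accuracy and the network is known [14]–[16]. We ask whether a finite data rate costs anything beyond a constant factor. Our contributions are as follows.

- We introduce a coupled zooming rule and an averaging algorithm that never saturates (Theorem 1). With the 1-bit quantizer, its round complexity matches a lower bound that holds for unlimited messages (Theorem 2).
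- We show that any iteration $x\mapsto\frac1n\sum_i\Phi_i(x)$ with Lipschitz local maps can be emulated with an error proportional to its own recent steps (Theorem 3). No convergence rate needs to be known, and the iteration need not converge.
- For every locally bounded compressor and every strongly connected directed graph, we prove the rate $O(1/T)$ (Theorem 4). The same parameters give linear convergence under the P–Ł condition (Theorem 5).

The new ingredient is the coupling of neighboring scales. It separates two tasks that earlier analyses handled together: saturation is excluded by an invariant at each agent, while convergence follows from a mean-square Lyapunov function. A mean-square bound never has to be converted into a bound on a maximum, and so $n$ disappears.

The other ingredients are known. We use gossip on replicas [3], [5], time averaging and the singular-value gap of nonreversible chains [18], second-order diffusion [19], push-sum weights [20], dynamic average tracking [21], several mixing steps per gradient [22], and a linear-length code for rounded vectors as in [23]. The lower bound is a distance argument in the spirit of [16], [24].

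Section II formulates the problem. Sections III and IV present the averaging and tracking algorithms. Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm. For $\mathbf x=(x_1,\dots,x_n)$ with scalar or vector entries, $\bar x=\frac1n\sum_ix_i$ and $\|\mathbf x\|_{\rm rms}^2=\frac1n\sum_i\|x_i\|^2$. Matrices of size $n\times n$ act on the agent index. We write $a_+=\max\{a,0\}$ and $\log_2^+a=(\log_2a)_+$. The letter $C$ and the symbols $O,\Omega,\Theta$ in our results hide only absolute constants.

## II. Problem Formulation

Each of $n$ agents holds a cost $F_i:\mathbb R^d\to\mathbb R$. Starting from the origin, they seek to solve
$$\min_{X\in\mathbb R^d}F(X),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad F^\star=\inf F>-\infty. \tag{1}$$

**Assumption 1.** The directed graph is strongly connected. The matrix $W$ is nonnegative and column stochastic, and for $i\ne j$, $W_{ij}>0$ exactly when $i$ receives from $j$. Agent $i$ knows row $i$ of $W$ and can tell its in-neighbors' messages apart.

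**Assumption 2.** Every $\nabla F_i$ is $L_f$-Lipschitz.

**Assumption 3.** For some $\nu\in(0,L_f]$, $\|\nabla F(X)\|^2\ge2\nu(F(X)-F^\star)$ for all $X$.

**Assumption 4.** For a known norm $\|\cdot\|_\circ$ on $\mathbb R^d$ and a known $\varphi\in(0,1]$, the compressor satisfies
$$\|\mathcal C(X)-X\|_\circ\le1-\varphi\quad\text{whenever }\|X\|_\circ\le1.$$

For $p$-norms, Assumption 4 is the locally bounded class of [1], [12]. The 1-bit quantizer, which maps each coordinate to $\pm\frac12$ according to its sign, satisfies it with the maximum norm and $\varphi=\frac12$. Communication is synchronous and reliable. In one *round*, each agent broadcasts one output of $\mathcal C$ to its out-neighbors, and nothing else.

Let $u>0$ satisfy $Wu=u$ and $\bar u=1$. The agents do not know $u$. Define
$$\langle\mathbf x,\mathbf y\rangle_u=\frac1n\sum_i\frac{x_i^Ty_i}{u_i},\qquad \mathbf x_\perp=(x_i-u_i\bar x)_{i=1}^n,\qquad\mathcal L=I-W.$$
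The map $\mathbf x\mapsto\mathbf x_\perp$ is the orthogonal projection onto vectors with zero average. We measure connectivity by
$$\rho=\min\{\|\mathcal L\mathbf x\|_u:\ \bar x=0,\ \|\mathbf x\|_u=1\}>0. \tag{2}$$
If $\sigma$ is the operator norm of $W$ on zero-average vectors, then $\rho\ge1-\sigma$. For doubly stochastic $W$, we have $u=\mathbf 1$ and $\sigma$ is the parameter used in [1]. We call $W$ *reversible* if $W_{ij}u_j=W_{ji}u_i$ for all $i,j$. This says that $W$ is self-adjoint, and it includes every symmetric $W$.

The agents are given $\kappa\ge\max_iu_i/\min_iu_i$, a switch $\theta\in\{0,1\}$, and a number $\tau\ge1$ such that
$$\theta=0\ \text{ and }\ \tau\ge\rho^{-1},\qquad\text{or}\qquad\theta=1,\ \ W\text{ is reversible, and }\ \tau\ge\rho^{-1/2}. \tag{3}$$

The first lemma removes the norm and the dimension from the problem.

**Lemma 1.** Under Assumption 4, there is a map $\mathcal Q$ with $\|\mathcal Q(v)-v\|\le\frac14$ for $\|v\|\le1$, such that an agent can broadcast $\mathcal Q(v)$ and one further bit in $O(1/\varphi)$ rounds. The compressor is evaluated only on its unit ball. For the 1-bit quantizer, five rounds suffice.

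*Proof.* See Appendix A. ∎

We call this transmission a *step*.

## III. Compressed Averaging Algorithm

### A. Coupled Zooming

A *channel* consists of a private value $x_i$, a replica $\hat x_i$, and a scale $s_i>0$ at each agent. The out-neighbors of $i$ keep copies of $\hat x_i$ and $s_i$. In a *zoom step* with private requests $r_i\ge0$, agent $i$ sets
$$s_i^+=\begin{cases}s_i/2,&\text{if }\max\{r_i,\ \tfrac1{16}(Ws)_i\}\le s_i/2,\\ 2s_i,&\text{otherwise,}\end{cases} \tag{4}$$
and announces its choice with one bit.

The term $(Ws)_i$ is the coupling. An agent can be disturbed only by its in-neighbors, and their scales bound how far their replicas can move. Rule (4) keeps the agent's range large enough for that disturbance.

The scales are *compatible* if $(Ws)_i\le32s_i$ for all $i$. The channel is *ready* if its scales are compatible and
$$m_i:=4\|x_i-\hat x_i\|+\|(\mathcal L\hat{\mathbf x})_i\|\le s_i\quad\text{for all }i. \tag{5}$$

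### B. Algorithm and Convergence

Fix $\gamma=1/128$ and $K=\lceil C_0\tau\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Algorithm 1** (one *pass*, for each agent $i$).

*Initialization:* The channel is ready, and $v_i=0$.

*Update rule:*

1. For $k=0,\dots,K-1$, perform a *gossip step*. Let $a_i=\|v_i\|+\|(\mathcal L\hat{\mathbf x})_i\|$, obtain $s_i^+$ from (4) with request $2\gamma a_i$, and set
$$\begin{aligned}x_i^+&=x_i+\gamma\big(v_i-(\mathcal L\hat{\mathbf x})_i\big),\qquad v_i^+=v_i-\theta\gamma(\mathcal L\hat{\mathbf x})_i,\\ \hat x_i^+&=\hat x_i+s_i^+\,\mathcal Q\big((x_i^+-\hat x_i)/s_i^+\big).\end{aligned} \tag{6}$$
Broadcast the zoom bit and the output of $\mathcal Q$.
2. Replace $x_i$, $\hat x_i$, and all stored replicas by their averages over $k=0,\dots,K-1$.
3. Compute $m_i$ from (5), and perform $K+8$ zoom steps with this fixed request.

Let $\mathcal L^\dagger$ be the inverse of $\mathcal L$ on zero-average vectors. We use the Lyapunov function
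$$U=\|\mathbf x_\perp\|_u^2+\theta\big(\|\mathbf x_\perp-\mathbf v\|_u^2+2\langle\mathbf v,\mathcal L^\dagger\mathbf v\rangle_u\big)+5\gamma\|s\|_u^2. \tag{7}$$
The scales take the place of the compression errors in the Lyapunov functions of [1].

**Theorem 1.** Suppose that Assumptions 1 and 4 and condition (3) hold. In Algorithm 1, every argument of $\mathcal Q$ lies in the unit ball, $\bar x$ is preserved, and every gossip step satisfies
$$U^+\le U-\frac\gamma5\big(\langle\mathbf x,\mathcal L\mathbf x\rangle_u+\|\mathbf v\|_u^2+\|s\|_u^2\big). \tag{8}$$
After the pass, the channel is ready again, and $\|\mathbf x_\perp\|_u+\|s\|_u$ is at most half its initial value.

*Proof.* See Appendix B. ∎

**Remark 1.** If $\theta=0$ and gossip steps are simply repeated from a ready channel, then (8) gives $U^+\le(1-\frac{1-\sigma}{640})U$. This iteration has no parameter that depends on the network.

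Let $h=\lceil\log_2\kappa\rceil$. To *open* a channel at scale $s_0$, set $\hat x_i=0$ and $s_i=s_0$, and perform $h$ zoom steps with zero requests. To *load* values with $\|x_i\|\le1$, open the channel at scale $1$ and perform $h+2$ zoom steps with request $4$.

To average such values, load them into one channel and load the weights $w_i=1$ into a second, scalar channel. Run passes on both, and output $X_i=x_i/\max\{w_i,1/\kappa\}$.

**Theorem 2.**

(i) Under the hypotheses of Theorem 1, for $\epsilon\le\frac12$ this procedure attains $\|\mathbf X-\mathbf 1\bar x\|_{\rm rms}\le\epsilon$ in
$$O\Big(\frac\tau\varphi\log\frac\kappa\epsilon\Big)\ \text{rounds}.$$

(ii) There is an absolute constant $\epsilon_0>0$ with the following property. For every $\theta\in\{0,1\}$, $\tau\ge4$, $\kappa\ge1$, and $\epsilon\le\epsilon_0$, some network admits these parameters, and on it every algorithm with the guarantee in (i) needs $\Omega(\tau\log(\kappa/\epsilon))$ rounds. This holds even if the agents know the network and send unlimited messages.

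*Proof.* See Appendix C. ∎

**Remark 2.** A preset scale cannot achieve this. In the encoder of [1] with the 1-bit quantizer, each coordinate of each replica moves by exactly $s(k)/2$ in round $k$. If the replicas approach the average with root-mean-square error at most $A\lambda^k$, then $s(k)$ decays at that rate, and so does the error of *every* replica. On a bounded-degree expander, however, an agent has heard from fewer than half of the agents until a time of order $\log n$. Hence $A$ and $\lambda<1$ cannot both be independent of $n$.

## IV. Compressed Tracking Algorithm

### A. General Lipschitz Iterations

Suppose that agent $i$ holds an $\ell$-Lipschitz map $\Phi_i:\mathbb R^d\to\mathbb R^d$, with $\ell\ge1$, and let $\Phi=\frac1n\sum_i\Phi_i$. Choose a tolerance $\delta\in(0,1]$ and any $s_0>0$. For a sufficiently large absolute constant $C_1\ge64$, set
$$P=\lceil\log_2(C_1\ell\kappa^4/\delta)\rceil,\qquad N=P(2K+8).$$

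No bound on $\Phi_i(0)$ is assumed. Instead, agent $i$ releases this vector gradually. The part withheld at iteration $t$ is
$$b_i(-1)=\Phi_i(0),\qquad b_i(t)=\big(1-2^ts_0/\|\Phi_i(0)\|\big)_+\Phi_i(0)\quad(t\ge0),$$
with $b_i\equiv0$ if $\Phi_i(0)=0$. Put $c_i(t)=\|b_i(t)-b_i(t-1)\|$ and $B(t)=\|\mathbf b(t-1)\|_{\rm rms}$. Then $B(t)=0$ for
$$t\ge t_0:=1+\big\lceil\log_2^+\big(\max_i\|\Phi_i(0)\|/s_0\big)\big\rceil.$$

**Algorithm 2** (for each agent $i$).

*Initialization:* Set $X_i(0)=p_i(0)=z_i(0)=0$. Open a channel for $\mathbf z$ at scale $s_0$, and call its scales $s_i(0)$. Load the weights $w_i(0)=1$ into a second channel, with scales $s_i^w(0)$.

*Update rule,* for $t=0,1,\dots$:

1. Compute $p_i(t+1)=\Phi_i(X_i(t))-b_i(t)$ and $J_i(t)=\|p_i(t+1)-p_i(t)\|$. With $\omega_i(t)=\min\{1,s_i^w(t)\}$, let
$$r_i(t)=s_i(t)+4J_i(t)+c_i(t)+\omega_i(t)\|z_i(t)\|. \tag{9}$$
2. Add $p_i(t+1)-p_i(t)$ to $z_i$. Perform $3N$ zoom steps on the $\mathbf z$ channel with request $r_i(t)$.
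3. Run $P$ passes on each channel, obtaining $z_i(t+1)$, $s_i(t+1)$, $w_i(t+1)$, and $s_i^w(t+1)$.
4. Set $X_i(t+1)=z_i(t+1)/\max\{w_i(t+1),1/\kappa\}$.

Write $x(t)=\bar z(t)$, with $x(-1)=0$.

**Theorem 3.** Suppose that Assumptions 1 and 4 and condition (3) hold. Algorithm 2 never saturates, and each iteration takes $O(\frac\tau\varphi\log\frac{2\kappa\ell}\delta)$ rounds. There are numbers $e(t)\ge0$, with $e(-1)=0$ and $e(0)=s_0$, such that for all $t\ge0$,
$$\|\mathbf X(t)-\mathbf 1x(t)\|_{\rm rms}\le e(t), \tag{10}$$
$$\|x(t+1)-\Phi(x(t))\|\le\ell e(t)+B(t), \tag{11}$$
$$e(t+1)\le\delta\big(e(t)+e(t-1)+\|x(t)-x(t-1)\|+B(t)\big). \tag{12}$$

*Proof.* See Appendix D. ∎

**Remark 3.** Inequality (12) is a finite-gain bound from the steps of the iteration to its errors. Finite-rate feedback cannot provide finite gain against arbitrary external inputs [17]. There is no conflict, because here the inputs are generated in closed loop by Lipschitz maps, so each agent can anticipate their size. Unlike the general schemes in [6], [7], Theorem 3 uses no contraction rate.

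### B. Distributed Nonconvex Optimization

We apply Algorithm 2 with
$$\Phi_i(X)=X-\frac1{2L_f}\nabla F_i(X),\qquad\ell=\frac32,\qquad\delta=\frac18. \tag{13}$$
The agents then track a single vector, the average of their local gradient steps, as in [25]. Each iteration uses one local gradient. The Lyapunov function is $\Psi(t)=F(x(t))-F^\star+L_fR(t)$, where
$$R(t)=6e(t)^2+\tfrac12\big(e(t-1)^2+\|x(t)-x(t-1)\|^2\big). \tag{14}$$
With $\Delta=F(0)-F^\star$ and $g_i=\|\nabla F_i(0)\|/(2L_f)$, define
$$M_0=\Delta+6L_fs_0^2+\frac{5L_f}n\sum_ig_i^2\big(2+\log_2^+(g_i/s_0)\big).$$
This quantity plays the role of $U(0)/n$ in [1]. The algorithm does not use it.

**Theorem 4.** Suppose that Assumptions 1, 2, and 4 and condition (3) hold. Run Algorithm 2 with (13) and any $s_0>0$. Then
$$\sum_{t=0}^\infty\Big(\|\nabla F(\bar X(t))\|^2+L_f^2\|\mathbf X(t)-\mathbf 1\bar X(t)\|_{\rm rms}^2\Big)\le8L_fM_0. \tag{15}$$
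In particular, some summand is at most $\epsilon^2$ within
$$O\Big(\frac{\tau(1+\log\kappa)}\varphi\Big(1+\frac{L_fM_0}{\epsilon^2}\Big)\Big)\ \text{rounds}.$$

*Proof.* See Appendix E. ∎

**Theorem 5.** Suppose that Assumption 3 holds as well. With the same parameters, for all $t\ge t_0$,
$$F(\bar X(t))-F^\star+L_f\|\mathbf X(t)-\mathbf 1\bar X(t)\|_{\rm rms}^2\le2M_0\Big(1-\frac\nu{4L_f}\Big)^{t-t_0}. \tag{16}$$
For $\epsilon\le M_0$, the left side is therefore at most $\epsilon$ after
$$O\Big(\frac{\tau(1+\log\kappa)}\varphi\Big(t_0+\frac{L_f}\nu\log\frac{2M_0}\epsilon\Big)\Big)\ \text{rounds}.$$

*Proof.* See Appendix F. ∎

**Remark 4.** Take the 1-bit quantizer, and suppose that $M_0=O(\Delta)$ and $t_0=O(1)$. The leading terms above are then at most of the following orders.

| Weights | Costs | Rounds | Lower bound for exact messages |
|---|---|---|---|
| Symmetric | Nonconvex | $\dfrac{L_f\Delta}{\sqrt\rho\,\epsilon^2}$ | [14] |
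| Symmetric | P–Ł | $\dfrac{L_f}{\nu\sqrt\rho}\log\dfrac\Delta\epsilon$ | [15] |
| Column stochastic | Nonconvex | $\dfrac{(1+\log\kappa)L_f\Delta}{(1-\sigma)\epsilon^2}$ | [16] |

Each cited paper proves a worst-case lower bound of the same order for its class of uncompressed first-order methods. These results are used only for comparison.

**Remark 5.** Theorem 3 also applies to other linearly convergent methods. Suppose that a 1-Lipschitz function $\mathcal W\ge0$ satisfies $\mathcal W(\Phi(x))\le(1-\alpha)\mathcal W(x)$ and $\|\Phi(x)-x\|\le M\mathcal W(x)$, with $0<\alpha\le1\le M$. Take $\delta=\alpha/(20\ell M)$. Substituting (11) and (12) shows that, for $t\ge t_0$,
$$\mathcal W(x(t))+4\ell e(t)+8\ell\delta\big(e(t-1)+\|x(t)-x(t-1)\|\big)$$
contracts by the factor $1-\alpha/2$ at each iteration.

## V. Examples

We evaluate the bounds for the 1-bit quantizer on three balanced networks. Here $S$ denotes the cyclic shift.

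(i) On an expander, $\tau=O(1)$. A constant number of rounds suffices for one gradient step or one further digit of the average, although the diameter may be of order $\log n$. The bound of [5] is of order $\sqrt n$ per digit.

(ii) On the undirected ring with $W=(I+S+S^T)/3$, we have $\rho=\frac23(1-\cos\frac{2\pi}n)$, so we may take $\tau=\Theta(n)$. The bound of [5] is of order $n^{9/2}$ per digit.

(iii) On the directed ring with $W=(I+S)/2$, we have $\rho=\sin\frac\pi n$, so we may again take $\tau=\Theta(n)$, the order of the diameter. Since $1/(1-\sigma)=\Theta(n^2)$, this improves by a factor of order $n$ on uncompressed bounds proportional to $1/(1-\sigma)$.

## VI. Conclusions

Coupled local scales give locally bounded compressors the rate $O(1/T)$ and linear convergence without the P–Ł constant, on every strongly connected directed graph. With one bit per coordinate, the worst-case cost relative to exact communication is an absolute constant. The constants are large and have not been optimized, and we do not claim that the factor $1/\varphi$ is optimal. The algorithm still needs bounds on $L_f$, $\tau$, and $\kappa$. Removing this knowledge and allowing time-varying graphs are natural next questions.

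## Appendix

### A. Useful Lemmas

*Proof of Lemma 1.* Round each coordinate of $2\sqrt d\,v$ to a nearest integer, obtaining $q\in\mathbb Z^d$, and let $\mathcal Q(v)=q/(2\sqrt d)$. The error is at most $\frac14$, and $\|q\|_1\le2d+d/2$. Encode each coordinate $q_l$ by a sign bit, $|q_l|$ ones, and a terminating zero. With the extra bit, this takes at most $\lfloor4.5d\rfloor+1\le5d$ bits. The 1-bit quantizer carries any $d$ bits in one round.

For a general compressor, we may assume $\varphi\le\frac12$. Take a maximal subset of the unit ball of $\|\cdot\|_\circ$ with pairwise distances at least $\frac12$. Balls of radius $\frac12$ around its points cover the unit ball, so by volume it has at least $2^d$ points. To send one of them, say $y$, set $\hat y_0=0$ and
$$\hat y_{j+1}=\hat y_j+(1-\varphi)^j\,\mathcal C\big((y-\hat y_j)/(1-\varphi)^j\big).$$
By induction, $\|y-\hat y_j\|_\circ\le(1-\varphi)^j$, so every argument of $\mathcal C$ is admissible. After $\lceil2/\varphi\rceil$ rounds the error is below $\frac14$, and the receivers identify $y$. Five such transmissions carry $5d$ bits. ∎

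**Lemma 2.** We have $\|W\|_u\le1$. With $\mathcal L^*$ the adjoint of $\mathcal L$,
$$\max\{\|\mathcal L\mathbf x\|_u^2,\|\mathcal L^*\mathbf x\|_u^2\}\le2\langle\mathbf x,\mathcal L\mathbf x\rangle_u. \tag{17}$$
The norms $\|\cdot\|_u$ and $\|\cdot\|_{\rm rms}$ differ by at most a factor $\sqrt\kappa$. If $X_i=z_i/\max\{w_i,1/\kappa\}$, then
$$\|\mathbf X-\mathbf 1\bar z\|_{\rm rms}\le\kappa^{3/2}\big(\|\mathbf z_\perp\|_u+\|\bar z\|\,\|w-u\|_u\big). \tag{18}$$

*Proof.* Since $\sum_jW_{ij}u_j=u_i$, the Cauchy–Schwarz inequality gives $\|(W\mathbf x)_i\|^2/u_i\le\sum_jW_{ij}\|x_j\|^2/u_j$. Summing over $i$ proves $\|W\|_u\le1$. Expanding $\|\mathbf x-\mathcal L\mathbf x\|_u^2\le\|\mathbf x\|_u^2$, and likewise for the adjoint, gives (17).

The norm comparison follows from $1/\kappa\le u_i\le\kappa$. For $\tilde w_i=\max\{w_i,1/\kappa\}$, we have $|\tilde w_i-u_i|\le|w_i-u_i|$ and
$$X_i-\bar z=\big((z_i-u_i\bar z)+(u_i-\tilde w_i)\bar z\big)/\tilde w_i.$$
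This gives (18). ∎

**Lemma 3.**

(a) For each $i$, a zoom step preserves the inequality $(Ws)_i\le32s_i$, whatever the requests.

(b) A zoom step satisfies $s_i^+\ge\min\{r_i,2s_i\}$ and $\|s^+\|_u\le\frac34\|s\|_u+4\|r\|_u$. Hence, after $H$ steps with fixed requests, the scales $s'$ satisfy
$$s_i'\ge\min\{r_i,2^Hs_i\},\qquad\|s'\|_u\le(3/4)^H\|s\|_u+16\|r\|_u.$$

(c) A channel opened at scale $s_0$ has compatible scales, with $s_i\ge2^{-h}s_0\ge s_0/(2\kappa)$ and $\|s\|_u\le\sqrt\kappa\,s_0$. A loaded channel is ready and satisfies $\|\mathbf x_\perp\|_u+\|s\|_u\le66\sqrt\kappa$.

*Proof.* Let $\eta_i=\max\{r_i,(Ws)_i/16\}$. By (4),
$$\min\{\eta_i,2s_i\}\le s_i^+\le\max\{s_i/2,4\eta_i\}. \tag{19}$$

(a) If $(Ws)_i\le32s_i$, then $s_i^+\ge(Ws)_i/16\ge(Ws^+)_i/32$, because $s^+\le2s$.

(b) By (19), $s_i^+\le s_i/2+(Ws)_i/4+4r_i$. Take norms and use $\|W\|_u\le1$. The bounds for $H$ steps follow by induction.

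(c) With zero requests, (19) and $Wu=u$ show that the inequality $s\le s_0u/\min_ju_j$ is preserved. Thus $(Ws)_i\le\kappa s_0$ throughout the opening. An agent with $(Ws)_i>32s_i$ doubles its scale. If this happens in all $h$ steps, it ends with $s_i\ge\kappa s_0\ge(Ws)_i$. Otherwise (a) applies. The bounds on $s$ follow from $s^+\ge s/2$ and (b).

After loading, (b) gives $s_i\ge4\ge m_i$ and $\|s\|_u\le65\sqrt\kappa$. Finally, $\|\mathbf x_\perp\|_u\le\|\mathbf x\|_u\le\sqrt\kappa$. ∎

### B. Proof of Theorem 1

The scales remain compatible by Lemma 3(a).

*(i) No saturation.* We prove by induction that, at each gossip time $k=0,\dots,K$,
$$\|x_i-\hat x_i\|\le s_i/4,\qquad\gamma a_i\le s_i\qquad\text{for all }i. \tag{20}$$
Readiness gives (20) at $k=0$. If (20) holds, the request $2\gamma a_i$ is at most $2s_i$, so $s_i^+\ge\max\{2\gamma a_i,s_i/2\}$. Therefore
$$\|x_i^+-\hat x_i\|\le s_i/4+\gamma a_i\le s_i^+.$$
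The argument of $\mathcal Q$ thus lies in the unit ball. Consequently, $\|x_i^+-\hat x_i^+\|\le s_i^+/4$ and $\|\hat x_i^+-\hat x_i\|\le\frac54s_i^+$ for every $i$. By compatibility,
$$a_i^+\le(1+\gamma)a_i+\tfrac54\big(s_i^++(Ws^+)_i\big)\le(1+\gamma)a_i+42s_i^+.$$
Hence $\gamma a_i^+\le(\frac{1+\gamma}2+42\gamma)s_i^+\le s_i^+$, which completes the induction.

*(ii) The Lyapunov inequality.* Since $\mathbf 1^T\mathcal L=0$, we have $\bar v=0$ throughout, and $\bar x$ is constant. Subtracting $u\bar x$ from both $\mathbf x$ and $\hat{\mathbf x}$ changes neither the increments nor (8), so assume $\bar x=0$. Let
$$\boldsymbol\varepsilon=\hat{\mathbf x}-\mathbf x,\qquad G=\langle\mathbf x,\mathcal L\mathbf x\rangle_u+\|\mathbf v\|_u^2,\qquad V=U-5\gamma\|s\|_u^2.$$
By (20), $\|\boldsymbol\varepsilon\|_u\le\|s\|_u/4$. Using (17) and $\|\mathcal L\|_u\le2$, we obtain $\|a\|_u\le\sqrt{3G}+\|s\|_u/2$. Thus
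$$\|a\|_u^2\le6G+\tfrac12\|s\|_u^2,\qquad\|\mathcal L^*\mathbf x+2\mathbf v\|_u\le\sqrt{6G}. \tag{21}$$

If $\theta=0$, then $\mathbf v=0$. If $\theta=1$, then $\mathcal L$ is self-adjoint, and $\mathbf x-\mathbf v$ has increment $\gamma\mathbf v$. In both cases, expanding (7) along (6) gives
$$\begin{aligned}V^+-V={}&-2\gamma G-2\gamma\langle\mathcal L^*\mathbf x+2\mathbf v,\boldsymbol\varepsilon\rangle_u\\&+\gamma^2\Big[\|\mathbf v-\mathcal L\hat{\mathbf x}\|_u^2+\theta\big(\|\mathbf v\|_u^2+2\langle\hat{\mathbf x},\mathcal L\hat{\mathbf x}\rangle_u\big)\Big].\end{aligned}$$
By (21), the second term is at most $\gamma(\frac12G+\frac34\|s\|_u^2)$. Also,
$$2\langle\hat{\mathbf x},\mathcal L\hat{\mathbf x}\rangle_u\le4\langle\mathbf x,\mathcal L\mathbf x\rangle_u+8\|\boldsymbol\varepsilon\|_u^2,$$
so the bracket is at most $10G+\|s\|_u^2$. Therefore
$$V^+\le V-\gamma G+\gamma\|s\|_u^2. \tag{22}$$

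Lemma 3(b) gives $\|s^+\|_u\le\frac34\|s\|_u+\frac1{16}\|a\|_u$. By convexity and (21),
$$\|s^+\|_u^2\le\tfrac34\|s\|_u^2+\tfrac1{64}\|a\|_u^2\le\tfrac{97}{128}\|s\|_u^2+\tfrac3{32}G. \tag{23}$$
Adding $5\gamma$ times (23) to (22) yields $U^+\le U-\gamma(\frac{17}{32}G+\frac{27}{128}\|s\|_u^2)$. This implies (8).

*(iii) Time averaging.* Let $E$ be the initial value of $\|\mathbf x_\perp\|_u+\|s\|_u$. Then $U(0)\le2E^2$, and (8) gives
$$U(K)\le2E^2,\qquad\sum_{k=0}^{K}\|s(k)\|_u^2\le CE^2.$$
Let $\mathbf x'$ and $\hat{\mathbf x}'$ be the averages formed in line 2. By (20) and the Cauchy–Schwarz inequality, $\|\mathbf x'-\hat{\mathbf x}'\|_u\le CE/\sqrt K$.

If $\theta=0$, summing (6) gives $\gamma K\mathcal L\hat{\mathbf x}'=\mathbf x(0)-\mathbf x(K)$. By (2), $\gamma K\rho\|\hat{\mathbf x}'_\perp\|_u\le CE$.

If $\theta=1$, it gives $\gamma K\mathcal L\hat{\mathbf x}'=-\mathbf v(K)$. Here $\rho$ is the smallest positive eigenvalue of $\mathcal L$, so
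$$\gamma^2K^2\rho\|\hat{\mathbf x}'_\perp\|_u^2\le\langle\mathbf v(K),\mathcal L^\dagger\mathbf v(K)\rangle_u\le E^2.$$

In both cases, $\|\hat{\mathbf x}'_\perp\|_u\le CE\tau/K$. It follows that
$$\|\mathbf x'_\perp\|_u+\|m\|_u\le C(\tau/K+K^{-1/2})E.$$
By Lemma 3(b), after line 3,
$$\|\mathbf x'_\perp\|_u+\|s\|_u\le C\big(\tau/K+K^{-1/2}+(3/4)^K\big)E\le E/2,$$
provided that $C_0$ is large enough.

*(iv) Readiness.* A scale changes by a factor of two at each step. By (20) and convexity, the request in line 3 satisfies
$$m_i\le129\max_{k<K}s_i(k)\le2^{K+8}s_i(K).$$
Lemma 3(b) shows that the final scale is at least $m_i$. ∎

We record one consequence for Appendix D. By (20), a gossip step moves $x_i$ by at most the current $s_i$, and time averaging does not increase the maximal displacement. Hence $P$ consecutive passes, which take $N$ steps, satisfy
$$2^{-N}\le\frac{s_i^{\rm out}}{s_i^{\rm in}}\le2^N,\qquad\|x_i^{\rm out}-x_i^{\rm in}\|\le\min\{2^Ns_i^{\rm in},\ 2^{N+1}s_i^{\rm out}\}. \tag{24}$$

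### C. Proof of Theorem 2

*(i)* The weights have average one, so $w_\perp=w-u$. By Lemma 3(c), Theorem 1, and (18), the error after $j$ passes is at most $132\kappa^22^{-j}$. Loading takes $O(1+\log\kappa)$ steps, and each pass takes $O(\tau)$ steps. Lemma 1 converts steps into rounds.

*(ii)* Let $m=\lfloor\tau/2\rfloor\ge2$, and let $D\ge m$ be an integer. We first define a Markov chain $\mathsf P$ on $\{1,\dots,3D\}$, with stationary law $\mu$. Let $\sigma_{\mathsf P}$ be its operator norm on mean-zero functions in $L^2(\mu)$.

For $\theta=1$, the chain moves up with probability $(1+1/m)/2$ and down otherwise, staying put when a move is blocked. It is reversible, with $\mu_j\propto(\frac{m+1}{m-1})^j$. Its nontrivial eigenvalues are $\sqrt{1-m^{-2}}\cos\frac{\pi l}{3D}$ for $1\le l<3D$ [26, Ch. XVI]. Hence $1-\sigma_{\mathsf P}\ge1/(2m^2)$.

For $\theta=0$, put $p=1/m$. The chain jumps to state $1$ with probability $p$, and otherwise moves from $j$ to $j^+=\min\{j+1,3D\}$. Then $\mu_j=p(1-p)^{j-1}$ for $j<3D$, and $\mu_{3D}=(1-p)^{3D-1}$. Stationarity gives, for mean-zero $f$,
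$$\operatorname{Var}_\mu(\mathsf Pf)\le(1-p)^2\sum_j\mu_jf(j^+)^2\le(1-p)\sum_j\mu_jf(j)^2.$$
Hence $1-\sigma_{\mathsf P}\ge1/(2m)$.

Now replace state $j$ by a layer of $n_j$ agents. Give weight $\mathsf P_{jj'}/n_{j'}$ to the link from each agent of layer $j$ to each agent of layer $j'$. The resulting $W$ satisfies Assumption 1, with $u_i\propto\mu_j/n_j$ on layer $j$. It annihilates vectors that sum to zero on every layer, and on their orthogonal complement it acts as the adjoint of $\mathsf P$. Thus $\sigma=\sigma_{\mathsf P}$, and $W$ is reversible when $\mathsf P$ is. Condition (3) follows.

Let $\mathcal A$ consist of the first $D$ layers and $\mathcal B$ of the last $D$ layers, containing fractions $a$ and $b$ of the agents. Compare the zero input with the input equal to a fixed unit vector on $\mathcal A$ and zero elsewhere. Their averages are at distance $a$. A link goes up by at most one layer, so the agents of $\mathcal B$ cannot distinguish the inputs within $D$ rounds. On one of them, the error is at least $a\sqrt b/2$.

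Put $\Lambda=e^{12D/m}$. We use two choices of layer sizes.

- Let $n_j=1$, except that $n_{3D}=m$ when $\theta=0$. Consecutive values of $\mu_j/n_j$ differ by a factor at most $e^{4/m}$, so $\max u_i/\min u_i\le\Lambda$. Also $a,b\ge\frac14$, so the error is at least $\frac1{16}$.
- Let $n_j$ be proportional to $\mu_j$, which is possible because $\mu$ is rational. Then $u=\mathbf 1$. Comparison with the first choice gives $a,b\ge1/(4\Lambda)$, so the error is at least $\Lambda^{-3/2}/16$.

For $\epsilon<\frac1{16}$, more than $D$ rounds are therefore needed whenever $D\ge m$ and either
$$D\le\frac m{12}\ln\kappa\qquad\text{or}\qquad D<\frac m{18}\ln\frac1{16\epsilon}.$$
If $\epsilon_0$ is small enough, such integers exist, and the largest is $\Omega(\tau\log(\kappa/\epsilon))$. ∎

### D. Proof of Theorem 3

An iteration takes $5N$ steps, which gives the round count. Put $\lambda=2^{-P}$ and $X_i(-1)=0$. Then $p_i(t)=\Phi_i(X_i(t-1))-b_i(t-1)$ for all $t\ge0$, so
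$$J_i(t)\le\ell\|X_i(t)-X_i(t-1)\|+c_i(t). \tag{25}$$
The definition of $b_i$ gives
$$c_i(0)\le s_0,\qquad c_i(t+1)\le2c_i(t),\qquad\max\{c_i(t),\|b_i(t)\|\}\le\|b_i(t-1)\|.$$
The weight channel evolves independently of the other channel. By Lemma 3(c) and Theorem 1,
$$\|w(t)-u\|_u+\|s^w(t)\|_u\le66\sqrt\kappa\,\lambda^t. \tag{26}$$

*(i) No saturation.* We show by induction that the $\mathbf z$ channel is ready at the start of iteration $t$, and that
$$r_i(t)\le2^{3N}s_i(t)\quad\text{for all }i. \tag{27}$$
At $t=0$, readiness follows from $\mathbf z=\hat{\mathbf z}=0$. Moreover, $r_i(0)\le s_i(0)+5s_0\le11\kappa s_i(0)$, which gives (27).

Assume the claim at $t$. After the addition in line 2, the quantity in (5) is at most $s_i(t)+4J_i(t)\le r_i(t)$. By (27) and Lemma 3(b), the zoom steps bring the scale to at least $r_i(t)$. Theorem 1 therefore applies to all passes in line 3, and the channel is ready at $t+1$.

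Fix $i$ and let $\Sigma=2^{N+1}s_i(t+1)$. By (24),
$$r_i(t)\le\Sigma,\qquad\|z_i(t+1)-z_i(t)\|\le J_i(t)+\Sigma\le2\Sigma.$$
Applied to the weights, (24) gives $\omega_i(t+1)\le2^N\omega_i(t)$. With $\tilde w_i=\max\{w_i,1/\kappa\}$, it also gives
$$\Big|\frac1{\tilde w_i(t+1)}-\frac1{\tilde w_i(t)}\Big|\le\min\{\kappa,\ \kappa^22^Ns_i^w(t)\}\le\kappa^22^N\omega_i(t).$$
Each summand of (9) is at most $\Sigma$. Hence
$$\|X_i(t+1)-X_i(t)\|\le3\kappa^22^N\Sigma,\qquad c_i(t+1)\le2\Sigma,\qquad\omega_i(t+1)\|z_i(t+1)\|\le3\cdot2^N\Sigma.$$
By (25), $J_i(t+1)\le5\ell\kappa^22^N\Sigma$. Since $2^N\ge2^P\ge64\ell\kappa^2$,
$$r_i(t+1)\le26\ell\kappa^22^N\Sigma\le2^{3N}s_i(t+1).$$
This completes the induction.

*(ii) The error bounds.* Passes preserve averages, so $x(t)=\bar p(t)$. Define
$$E(t)=\|\mathbf z_\perp(t)\|_u+\|s(t)\|_u+\lambda^t\|x(t)\|,$$
and let $e(t)=66\kappa^2E(t)$ for $t\ge1$. Inequality (10) follows from (18) and (26) for $t\ge1$, and its left side vanishes at $t=0$. Since
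$$x(t+1)=\frac1n\sum_i\big(\Phi_i(X_i(t))-b_i(t)\big),$$
(10) and the Lipschitz property give (11).

Next, $\omega_i(t)\|z_i(t)\|\le\|z_i(t)-u_ix(t)\|+\kappa\|x(t)\|s_i^w(t)$. Together with (9) and (26), this yields
$$\|r(t)\|_u\le67\kappa^{3/2}E(t)+\sqrt\kappa\big(4\|J(t)\|_{\rm rms}+B(t)\big).$$
Line 2 increases $\|\mathbf z_\perp\|_u$ by at most $\|J(t)\|_u$, and $\|s\|_u$ by at most $16\|r(t)\|_u$. Line 3 multiplies their sum by at most $\lambda$. Also, $\|x(t+1)\|\le\|x(t)\|+\|J(t)\|_{\rm rms}$. Therefore
$$E(t+1)\le C\lambda\Big(\kappa^{3/2}E(t)+\sqrt\kappa\big(\|J(t)\|_{\rm rms}+B(t)\big)\Big). \tag{28}$$

By (10) and (25),
$$\|J(t)\|_{\rm rms}\le\ell\big(e(t)+e(t-1)+\|x(t)-x(t-1)\|\big)+B(t).$$
Moreover, $E(t)\le\sqrt\kappa\,e(t)$ for all $t\ge0$; at $t=0$ this is Lemma 3(c). Substitution in (28) gives
$$e(t+1)\le C\lambda\ell\kappa^4\big(e(t)+e(t-1)+\|x(t)-x(t-1)\|+B(t)\big).$$
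Since $\lambda\le\delta/(C_1\ell\kappa^4)$, choosing $C_1\ge C$ proves (12). ∎

### E. Proof of Theorem 4

Dividing all costs by $L_f$ does not change the algorithm, so assume $L_f=1$. Write
$$y(t)=x(t+1)-x(t)=-\tfrac12\nabla F(x(t))+\xi(t).$$
By (11), $\|\xi(t)\|^2\le3e(t)^2+4B(t)^2$. Smoothness and the identity
$$\langle\nabla F(x(t)),y(t)\rangle=\|\xi(t)\|^2-\|y(t)\|^2-\tfrac14\|\nabla F(x(t))\|^2$$
give
$$F(x(t+1))\le F(x(t))-\tfrac14\|\nabla F(x(t))\|^2-\tfrac12\|y(t)\|^2+3e(t)^2+4B(t)^2.$$
By (12) with $\delta=\frac18$,
$$6e(t+1)^2\le\tfrac38\big(e(t)^2+e(t-1)^2+\|x(t)-x(t-1)\|^2+B(t)^2\big).$$
Add these two inequalities and use (14). The coefficient of $e(t)^2$ becomes $3+\frac38+\frac12\le\frac34\cdot6$, and that of the two lagged terms is $\frac38=\frac34\cdot\frac12$. Hence
$$\Psi(t+1)\le\Psi(t)-\tfrac14\big(\|\nabla F(x(t))\|^2+R(t)\big)+5B(t)^2. \tag{29}$$

We have $\Psi(0)=\Delta+6s_0^2$. Furthermore, $\|b_i(t)\|\le g_i$, and $b_i(t)\ne0$ for at most $2+\log_2^+(g_i/s_0)$ indices $t\ge-1$. Thus
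$$\Psi(0)+5\sum_{t\ge0}B(t)^2\le M_0. \tag{30}$$
Finally, (10) can be written as
$$\|\bar X(t)-x(t)\|^2+\|\mathbf X(t)-\mathbf 1\bar X(t)\|_{\rm rms}^2\le e(t)^2. \tag{31}$$
The summand in (15) is therefore at most $2\|\nabla F(x(t))\|^2+2e(t)^2$, which is at most $2(\|\nabla F(x(t))\|^2+R(t))$. Summing (29) and using (30) and $\Psi\ge0$ proves (15). The round count follows from Theorem 3. ∎

### F. Proof of Theorem 5

Again take $L_f=1$, so that $\nu\le1$. By (29) and (30), $\Psi(t_0)\le M_0$. For $t\ge t_0$, we have $B(t)=0$, and Assumption 3 turns (29) into
$$\Psi(t+1)\le(1-\nu/4)\Psi(t).$$
Smoothness gives $\|\nabla F(x)\|^2\le2(F(x)-F^\star)$, and hence
$$F(\bar X(t))-F^\star\le2\big(F(x(t))-F^\star\big)+\|\bar X(t)-x(t)\|^2.$$
By (31), the left side of (16) is at most $2\Psi(t)$. This proves (16), and the round count follows from Theorem 3. ∎
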